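\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{A Dichotomy for the Optimal Message Size in PIR Under Separated Collusion Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest message size at which private information retrieval (PIR) of one of $K\ge2$ replicated messages can achieve capacity under a collusion pattern $\mc P$. Let $S>1$ be the fractional covering number of $\mc P$, and let $\nu$ be the largest number of pairwise non-colluding servers. Dornadula, Pant, Kurri, and Krishnan gave a lower bound, independent of $K$, for uniformly decomposable schemes.

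We consider all zero-error schemes, including nonlinear and variable-length ones. For \emph{separated} patterns, a class containing every pattern that meets their standing assumptions, we prove that at least $(S-1)(S/\nu)^{K-2}$ bits are necessary. Hence the optimal message size of a separated pattern is exactly $S-1$ bits if $\nu=S$, and is exponential in $K$ otherwise. Separation is not needed when $\nu=S$ or when $S$ is not an integer, but an example shows that it cannot be dropped in general. We also obtain exact values for several classes of patterns. In particular, for cyclically $T$-contiguous collusion among $N>T$ servers with $T\nmid N$, the optimum is $(N/\gcd(N,T))^{K-1}$ bits, where the previous lower bound was $\lceil N/T\rceil-1$.
\end{abstract}

\section{Introduction}
In private information retrieval (PIR) under a collusion pattern $\mc P$, each of $N$ servers stores the same $K$ messages. A client downloads one message, and no set of servers in $\mc P$ may learn which one. The largest possible ratio of message size to expected download is the capacity. Sun and Jafar determined it without collusion~\cite{SJ17} and under $T$-collusion~\cite{SJ18}. Yao, Liu, and Kang~\cite{YLK21} showed that in general it depends on $\mc P$ only through the fractional covering number $S$.

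The schemes in these works use messages whose size is exponential in $K$. For linear $T$-collusion schemes with fixed answer lengths, Zhang and Xu~\cite{ZX19} showed that the optimal sub-packetization is $N(N/\gcd(N,T))^{K-2}$. Without collusion, Tian, Sun, and Chen~\cite{TSC19} showed that variable answer lengths reduce the message size to $N-1$ bits, and that this is optimal among uniformly decomposable schemes. Small messages under collusion were also studied in~\cite{KDKW23}, for the limiting capacity as $K\to\infty$. Here the capacity must be met exactly for the given $K$.

The closest work is that of Dornadula, Pant, Kurri, and Krishnan~\cite{DPKK26}. They characterized capacity-achieving decomposable schemes under collusion patterns; see~\cite{MMM24} for linear schemes under $T$-collusion. They then bounded the message size of uniformly decomposable schemes from below by a hitting number $\alpha(\mc F(\mc P))$. This bound does not depend on $K$. They matched it for cyclically contiguous patterns in which each window length divides the corresponding cycle length.

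We determine when a message size independent of $K$ is possible, for a class of patterns that contains theirs. We call these patterns \emph{separated} (Definition~\ref{def:sep}). Our lower bounds assume neither linearity nor decomposability. The contributions are as follows.
\begin{itemize}
\item For separated patterns, the message size is at least $(S-1)(S/\nu)^{K-2}$ bits, where $\nu$ is the largest number of pairwise non-colluding servers. Under the assumptions of~\cite{DPKK26} on $\mc P$, the hitting-number bound holds for all schemes. It improves to $\alpha(\mc F(\mc P))(S/\nu)^{K-2}$ bits when the answer alphabet has prime-power size (Theorem~\ref{thm:main}).
\item For every pattern, the optimal message size is at least $S-1$ bits, with equality exactly when $\nu=S$. It is exponential in $K$ for every separated pattern with $\nu<S$, and for every pattern with $S\notin\Z$ (Theorem~\ref{thm:dich}).
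\item A divisibility theorem (Theorem~\ref{thm:div}) and matching binary schemes give the exact optimum for cyclically $T$-contiguous collusion for all $T<N$. They also do so for disjoint collections of such patterns whose weights satisfy an explicit arithmetic condition (Theorem~\ref{thm:cyc}).
\end{itemize}

The main new step is a second-moment argument. Privacy fixes the covariance of the information returned by any two colluding servers. The Motzkin--Straus inequality~\cite{MS65} turns these covariances into a contraction, which can be applied $K-2$ times.

\section{System Model and Preliminaries}
\textit{Notation.} Let $[i:j]=\{i,\dots,j\}$ and $\mc K=[0:K-1]$, with $K\ge2$. For $J\subseteq\mc K$, write $J^c=\mc K\setminus J$ and $J+k=J\cup\{k\}$. For $z\in\mathbb R^N$, write $z(\mc T)=\sum_{n\in\mc T}z_n$ and $|z|=\sum_nz_n$. Logarithms are binary unless a base is shown, and $v_\pi$ is the valuation at a prime $\pi$.

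We use the model of~\cite{TSC19,DPKK26}. The messages $W_k$, $k\in\mc K$, are independent and uniform on $\mc X^L$. The \emph{message size} is $\mu=L\log|\mc X|$. To retrieve $W_k$, the client draws a query tuple $q=(q_n)_{n\in[0:N-1]}$ from a countable set, independently of the messages. We write $\E_k$ for expectation over this draw, and call $q$ \emph{possible under $k$} if it has positive probability. Server $n$ returns $A_n=\varphi_n(q_n,W_{\mc K})\in\mc Y^{\ell_n}$, where $\ell_n=\ell_n(q_n)$. Both alphabets are finite and have size at least two.

The pattern $\mc P$ is a family of sets covering the servers. Two servers \emph{collude} if they lie in a common member of $\mc P$. A scheme must meet two conditions.
\begin{itemize}
\item \emph{Correctness:} for every $q$ possible under $k$, the answers determine $W_k$.
\item \emph{Privacy:} for every $\mc T\in\mc P$, the law of $q_{\mc T}$ does not depend on $k$.
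\end{itemize}
The rate is $\mu/(\log|\mc Y|\,\E\sum_n\ell_n)$.

A \emph{cover} is a vector $(x_{\mc T})_{\mc T\in\mc P}\ge0$ with $\sum_{\mc T\ni n}x_{\mc T}\ge1$ for all $n$. A \emph{packing} is a vector $y\ge0$ with $y(\mc T)\le1$ for all $\mc T\in\mc P$. By duality, the least total weight of a cover equals the largest total weight of a packing. We denote this value by $S$, assume $S>1$, and write $S=p/t$ in lowest terms. The capacity is~\cite{YLK21}
\[
C=\bigl(1+S^{-1}+\dots+S^{-(K-1)}\bigr)^{-1}.
\]
Let $\mu^*$ be the least message size of a scheme of rate $C$, over all alphabets. Let $\nu$ be the largest number of pairwise non-colluding servers. Then $\nu\le S$.

\begin{definition}\label{def:sep}
Given an optimal cover $x$, a set $\mc T$ is \emph{active} if $x_{\mc T}>0$, and a server $n$ is \emph{exact} if $\sum_{\mc T\ni n}x_{\mc T}=1$. The cover is \emph{separating} if, for any two exact servers, some active set contains just one of them. A pattern is \emph{separated} if it has a separating optimal cover.
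\end{definition}

In~\cite{DPKK26} it is assumed that some optimal cover makes all sets active, and that servers lying in the same sets have been merged. Such patterns are separated. So is every pattern with a unique optimal packing (Appendix~\ref{app:div}).

For a separated pattern we fix a separating optimal cover $x$, which can be taken rational. Let $\mc U$ be the space of vectors $z\in\mathbb R^N$ that vanish at non-exact servers and have the same sum $z(\mc T)$ on all active sets. This sum is the \emph{level} $\rho(z)$. If $z$ vanishes at non-exact servers, then $|z|=\sum_{\mc T}x_{\mc T}z(\mc T)$. In particular,
\begin{equation}\label{eq:level}
|z|=S\rho(z),\qquad z\in\mc U.
\end{equation}
By complementary slackness, every optimal packing lies in $\mc U$ and has level $1$. Let $\delta$ be the least positive level of an integer vector in $\mc U$. Let $\delta_+$ be the least positive level of a nonnegative integer vector in $\mc U$. Then $1\le\delta\le\delta_+$, and the levels of the integer vectors in $\mc U$ form $\delta\Z$.

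Write $n\sim n'$ if $n=n'$ or the two servers collude. We use the Motzkin--Straus theorem, applied to the graph of non-colluding pairs.

\begin{proposition}[\cite{MS65}]\label{prop:ms}
Let $\Phi(z)=\sum_{n\sim n'}z_nz_{n'}$, summed over ordered pairs. For $z\ge0$,
\[
|z|^2/\nu\le\Phi(z)\le|z|^2.
\]
\end{proposition}

\section{Properties of Capacity-Achieving PIR Schemes}
As in~\cite{TSC19,ZX19,DPKK26}, we begin with the equality conditions in the capacity converse. For a general scheme, we express them by counting possible answers.

Fix a value $\omega$ of the whole library. Let $c_n(J)$ be the number of values taken by $\varphi_n(q_n,W_{\mc K})$ as $W_J$ varies with $W_{J^c}=\omega_{J^c}$. Let $b$ be the least integer of which $|\mc Y|$ is a positive integer power. Put
\[
\lambda=\log_b|\mc X|^L,\qquad e(J)=\bigl(\log_bc_n(J)\bigr)_n.
\]
Thus $\mu=\lambda\log b$. The entry $e_n(J)$ is a bounded function of $q_n$ alone. It is nondecreasing in $J$, and $e(\emptyset)=0$.

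\begin{theorem}\label{thm:prop}
Consider a capacity-achieving scheme for a separated pattern. Then $\lambda$ is an integer, and the following hold for every $q$ possible under $k$.

\textbf{P1.} If $k\in J$, the answers are independent given $W_{J^c}=\omega_{J^c}$. Moreover, $c_n(\mc K)=|\mc Y|^{\ell_n}$ for all $n$, and $\ell_n=0$ at non-exact servers.

\textbf{P2.} If $k\notin J$, then $e(J)\in\mc U$, and its level $r(J)$ satisfies
\begin{equation}\label{eq:key}
|e(J+k)|=\lambda+r(J).
\end{equation}
Given $W_{J^c}=\omega_{J^c}$, the tuple of all answers takes $b^{r(J)}$ values.

\textbf{P3.} If $k\notin J$, then $r(J)\in\delta\Z$, and either $r(J)=0$ or $r(J)\log b\ge\delta_+$. If $|\mc Y|$ is a prime power, $e(J)$ is an integer vector.
\end{theorem}

\begin{proof}[Proof Sketch]
Equality in the converse gives conditional independence. A downward induction on $|J|$ shows that the conditional distributions are uniform, which turns entropy identities into identities between integers. Taking valuations gives \textbf{P3}. The full proof is in Appendix~\ref{app:prop}.
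\end{proof}

\section{Lower Bounds on the Message Size and Their Optimality}
\subsection{A General Lower Bound and the Dichotomy}
Following~\cite{DPKK26}, let $\mc F(\mc P)$ consist of the server sets $\mc S$ that contain some $\mc T\in\mc P$ such that, for each $i\in\mc T$, the set $\mc S\setminus\{i\}$ contains a member of $\mc P$. Let $\alpha(\mc F(\mc P))$ be the least size of a set meeting every member of $\mc F(\mc P)$.

\begin{theorem}\label{thm:main}
Every capacity-achieving scheme for a separated pattern satisfies
\begin{equation}\label{eq:main}
\mu\ge(S-1)\max\Bigl\{\delta_+,\ \delta\Bigl(\frac S\nu\Bigr)^{K-2}\log b\Bigr\}.
\end{equation}
If $|\mc Y|$ is a prime power, then
\begin{equation}\label{eq:main2}
\mu\ge(S-1)\,\delta_+\Bigl(\frac S\nu\Bigr)^{K-2}\log b.
\end{equation}
If all sets of $\mc P$ are active, then $(S-1)\delta_+\ge\alpha(\mc F(\mc P))$ and, for every alphabet, $\mu\ge\alpha(\mc F(\mc P))\log|\mc Y|$.
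\end{theorem}

\begin{proof}[Proof Sketch]
We follow the increase in $|e(J)|$ caused by adding one fixed message to $J$. Each time $J$ gains another message, the mean of this increase is divided by $S$, while its second moment is divided by at least $S^2/\nu$. A nonzero increase is at least $S\delta$, so the initial value $\lambda$ must be large. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The last assertion contains~\cite[Theorem~2]{DPKK26} without its decomposability hypothesis.

\begin{remark}\label{rem:sharp}
The base $S/\nu$ cannot be increased in general. Take $\nu\ge2$ groups of $aT$ servers, with $a,T\ge2$, and let any $T$ servers of one group collude. Then $S/\nu=a$ and $\delta=T$. Over a prime field of size at least $aT$, \eqref{eq:main} gives $L\ge(S-1)Ta^{K-2}$. Lemma~\ref{lem:ach}(b), with Vandermonde vectors and $D=T$, achieves $L=(S-1)Ta^K$.
\end{remark}

\begin{theorem}\label{thm:dich}
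Let $\mc P$ be any pattern with $S>1$.

(a) We have $\mu^*\ge S-1$, with equality if and only if $\nu=S$.

(b) We have $\mu^*\ge(S-1)(S/\lfloor S\rfloor)^{K-2}$.

(c) If $y$ is an optimal packing and $D$ is a positive integer with $Dy\in\Z^N$, then $\mu^*\le DSp^{K-2}\lceil\log DS\rceil$.

Consequently, for a fixed separated pattern, $\mu^*=S-1$ for all $K$ if $\nu=S$, and $\mu^*=2^{\Theta(K)}$ otherwise. For any fixed pattern with $S\notin\Z$, $\mu^*=2^{\Theta(K)}$.
\end{theorem}

The proof is in Appendix~\ref{app:dich}. When $\nu=S$, it is optimal to run the scheme of~\cite{TSC19} on $\nu$ non-colluding servers. For every other separated pattern, no capacity-achieving scheme avoids exponential growth.

\subsection{Divisibility and Exact Sub-Packetization}
Let $\mc L$ be the span of the linear forms on $\mathbb R^N$ that vanish on $\mc U$ and involve only pairwise colluding servers. Active sets $\mc T,\mc T'$ are \emph{linked} if the form $z(\mc T)-z(\mc T')$ lies in $\mc L$. Partition the active sets into classes of mutually linked sets. Let $w_i$ be the total $x$-weight of class $i$, so that $\sum_iw_i=S$.

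\begin{definition}
A list of positive rationals $w_1,\dots,w_s$ is \emph{unbalanced} if some $w_i$ exceeds the sum of the others, or if, for some prime $\pi$, the minimum of $v_\pi(w_i)$ is attained at only one index.
\end{definition}

A list with one entry is unbalanced. The definition negates the local conditions in Smyth's conjecture on linear relations among Galois conjugates; see~\cite{EH25}. We use only the elementary necessity argument for those conditions, which we reproduce.

\begin{theorem}\label{thm:div}
Consider a capacity-achieving scheme for a separated pattern, and a partition as above.

(a) If the weights are unbalanced, then $\lambda$ is a multiple of $\delta Sp^{K-2}$.

(b) In all cases $\lambda\ge(S-1)\delta a^{K-2}$, where $a$ is the greatest common divisor of the numerators of the weights in lowest terms.
\end{theorem}

\begin{corollary}\label{cor:unique}
Suppose the optimal packing $y$ is unique, and let $D$ be its least common denominator. Suppose that the $y$-masses of the connected components of $\supp y$ under $\sim$ are unbalanced, as they are when $\supp y$ is connected. Then $\mu^*\ge DSp^{K-2}$. Over any alphabet $\mc X=\mc Y$ of prime size at least $DS$, the least $L$ that achieves capacity is exactly $DSp^{K-2}$.
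\end{corollary}

Both results are proved in Appendix~\ref{app:div}. For $T$-collusion with $2\le T<N$, the corollary gives the value found in~\cite{ZX19} for linear fixed-length schemes. It also applies to the disjoint groups of~\cite{JSJ17}. For instance, take two groups of four servers, with any two in a group colluding, and one isolated server. The masses $2,2,1$ are unbalanced at the prime $2$, and the value is $2\cdot5^{K-1}$.

\subsection{Cyclically Contiguous Collusion}
Partition the servers into $M\ge1$ cycles. Cycle $m$ has $N_m$ servers, and its colluding sets are the windows of $T_m\le N_m$ consecutive servers. Here $S=\sum_mN_m/T_m$. Write $N_m/T_m=p_m/t_m$ in lowest terms, and let $D=\operatorname{lcm}(t_1,\dots,t_M)$. Form a list of weights as follows: a cycle with $t_m>1$ contributes the entry $N_m/T_m$, and a cycle with $t_m=1$ contributes $N_m/T_m$ entries equal to $1$.

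\begin{theorem}\label{thm:cyc}
For this pattern, with $S>1$, the following hold.

(a) If $D=1$, then $\mu^*=S-1$. Otherwise $\mu^*=2^{\Theta(K)}$.

(b) If the list is unbalanced, then $\mu^*=DSp^{K-2}$.

(c) If $M\ge2$ and all the ratios equal $a/D$ with $D>1$, then
\[
(S-1)Da^{K-2}\le\mu^*\le(S-1)Da^K.
\]

In particular, for one cycle with $T<N$,
\[
\mu^*=\begin{cases}N/T-1,&T\mid N,\\[2pt] \bigl(N/\gcd(N,T)\bigr)^{K-1},&T\nmid N.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:cyc}. The case $D=1$ was settled for uniformly decomposable schemes in~\cite[Theorems~3 and~4]{DPKK26}. For $D>1$, those theorems give the lower bound $\sum_m\lceil N_m/T_m\rceil-1$.

\subsection{Two Illustrative Examples}
\textit{Example 1.} For
\[
\mc P=\{\{0,1,2\},\{0,3\},\{1,3\},\{2,3\},\{4\}\},
\]
the hitting number computed in~\cite{DPKK26} is $2$. We show that $\mu^*=8^{K-1}$.

The cover $\frac13(2,1,1,1,3)$ and the packing $\frac13(1,1,1,2,3)$ are optimal, so $S=8/3$. Complementary slackness shows that this packing is unique. Its components have masses $5/3$ and $1$, so Corollary~\ref{cor:unique} gives $\mu^*\ge8^{K-1}$. For the reverse inequality, apply Lemma~\ref{lem:ach}(a) over $\F_2$ with the vectors
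\[
100,\ 010,\ 001,\ 110,\ 101,\ 100,\ 010,\ 001,
\]
assigned in order to servers $0,1,2,3,3,4,4,4$.

\textit{Example 2.} Separation cannot be omitted from the dichotomy. Take two groups of four servers. Let each group collude, and let every pair of servers collude. Then $S=2$ and $\nu=1$. We give a scheme over $\F_3$ with $L=4$ for every $K$.

Choose independent uniform matrices $U_j\in\mathrm{GL}_4(\F_3)$, and split $U_jW_j$ into $\sigma_j,\sigma_j'\in\F_3^2$. Put $\eta_j=\sigma_j$ for $j\ne k$ and $\eta_k=\sigma_k'$. Choose $\epsilon\in\{\pm1\}^K$ uniformly, and obtain $\epsilon'$ by changing its $k$th sign.

For each $g\in\{(1,0),(0,1)\}$, one server of the first group returns $g\cdot\sum_j\sigma_j$ and another returns $g\cdot\sum_j\epsilon_j\sigma_j$. The latter is sent an empty query if $\epsilon$ is constant, since its answer is then redundant. The second group does the same with $g\in\{(1,1),(1,-1)\}$, $\eta$, and $\epsilon'$. All requests are sent as linear forms in the original message symbols.

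By subtraction the client obtains $\sigma_k-\sigma_k'$ and $\epsilon_k(\sigma_k+\sigma_k')$, and hence $W_k$. The expected download is $8(1-2^{-K})=4/C$.

The view of one group is determined by a uniform sign vector and a uniform linearly independent pair of forms for each message, whatever $k$ is. Now take one server from each group. Given the signs, those of them with nonempty queries see uniform linearly independent forms for each message. By symmetry, the law of which queries are empty does not depend on $k$. So the scheme is private.

Thus $1<\mu^*\le4\log3$ for all $K$, where the strict inequality comes from Theorem~\ref{thm:dich}(a). Deleting the pairs leaves a pattern with the same capacity and $\mu^*=1$. Removing inactive sets can therefore change the optimal message size.

We do not determine the growth of $\mu^*$ for all non-separated patterns with $S\in\Z$ and $\nu<S$. We also leave open the exact exponential base for general separated patterns.

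\appendices
\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}
\textit{Step 1: Equality in the converse.} For fixed $q$, let $h_{\mc T}(J)=H(A_{\mc T}\mid W_{J^c})$. Let $h(J)$ be the same quantity for all servers together. If $q$ is possible under $k\notin J$, correctness gives $h(J+k)=\mu+h(J)$.

For any ordering of the servers, the chain rule gives
\begin{align}
\sum_{\mc T}x_{\mc T}h_{\mc T}(J)
&\ge\sum_n\sum_{\mc T\ni n}x_{\mc T}H(A_n\mid A_{<n},W_{J^c})\nonumber\\
&\ge h(J).\label{eq:shearer}
\end{align}
For $k\notin J$ and $k'\in J$, privacy then yields
\begin{align}
S\,\E_kh(J)&\ge\sum_{\mc T}x_{\mc T}\E_kh_{\mc T}(J)\nonumber\\
&=\sum_{\mc T}x_{\mc T}\E_{k'}h_{\mc T}(J)\ge\E_{k'}h(J).\label{eq:step}
\end{align}
Start from $\log|\mc Y|\sum_n\ell_n\ge h(\mc K)$ and remove the messages one at a time, in any order. This bounds the expected download below by $\mu/C$. Every triple $(k,J,k')$ in \eqref{eq:step} occurs for some order. The inequalities used hold for each $q$ separately. At capacity, therefore, every $q$ possible under $k$ satisfies:
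\begin{itemize}
\item[(i)] the answers are independent and uniform on the sets $\mc Y^{\ell_n}$;
\item[(ii)] if $k\notin J$ and $\mc T$ is active, then $A_{\mc T}$ and $W_{J^c}$ determine all the answers;
\item[(iii)] if $k\in J\ne\mc K$, then \eqref{eq:shearer} holds with equality for every ordering.
\end{itemize}

\textit{Step 2: Independence.} This step is the equality analysis of the fractional Shearer inequality; compare~\cite{JKCP25,DPKK26}. Assume $k\in J\ne\mc K$. Placing a non-exact server $n$ first in (iii) gives $h_{\{n\}}(J)=0$. By privacy, $h_{\{n\}}(\{j\})=0$ for every $j$. So $A_n$ is unchanged when any one message changes, and is therefore constant. By (i), $\ell_n=0$.

Now let $n$ be exact, and let $\mc B$ be a set of other servers. Order $\mc B$ first and $n$ next. For each active $\mc T\ni n$, (iii) gives
\[
H(A_n\mid A_{\mc B},W_{J^c})=H(A_n\mid A_{\mc B\cap\mc T},W_{J^c}).
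\]
Applying this repeatedly, we may intersect $\mc B$ with all the active sets containing $n$. These sets have total weight $1$. Another exact server lying in all of them would lie in no further active set, contrary to separation. Only servers with empty answers remain, so $A_n$ is independent of $A_{\mc B}$ given $W_{J^c}$. Together with (i), this proves \textbf{P1}.

By privacy, any $q_{\mc T}$ that occurs extends to a tuple possible under any index. Hence the answers within a set $\mc T\in\mc P$ are independent given $W_{J^c}$ for \emph{every} $J$. The case $J=\emptyset$ is trivial.

\textit{Step 3: Counting.} We show by downward induction on $|J|$ that each $A_n$ is uniform on its $c_n(J)$ values given $W_{J^c}=\omega_{J^c}$. For $J=\mc K$ this is (i).

Otherwise, take $k\notin J$ and any $q$ possible under $k$. Fix the messages outside $J+k$ according to $\omega$. By induction and \textbf{P1}, the answer tuple is uniform on a set of size $\prod_nc_n(J+k)$. The message $W_k$ is uniform and is a function of this tuple. So, given also $W_k=\omega_k$, the tuple is uniform on a set smaller by the factor $|\mc X|^L$.

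By (ii), $A_{\mc T}$ is then uniform on a set of that same size for each active $\mc T$. Its components are independent, so each is uniform. This completes the induction and gives
\begin{equation}\label{eq:count}
|\mc X|^L\prod_{n\in\mc T}c_n(J)=\prod_nc_n(J+k).
\end{equation}
Taking logarithms proves \textbf{P2}.

\textit{Step 4: Integrality.} For a prime $\pi$, put $e^\pi(J)=(v_\pi(c_n(J)))_n$ and $\lambda^\pi=v_\pi(|\mc X|^L)$. By \eqref{eq:count}, under $k\notin J$ we have $e^\pi(J)\in\mc U$ and
\[
|e^\pi(J+k)|=\lambda^\pi+|e^\pi(J)|/S.
\]
The mean of $|e^\pi(J)|$ does not depend on the desired index, because each summand involves one server. Iterating from $J=\emptyset$ gives $v_\pi(|\mc Y|)\,\E\sum_n\ell_n=\lambda^\pi/C$. The rate condition is $\log_b|\mc Y|\,\E\sum_n\ell_n=\lambda/C$. Hence $\lambda^\pi=\lambda v_\pi(b)$ for every $\pi$. The numbers $v_\pi(b)$ have greatest common divisor $1$, so $\lambda\in\Z$.

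Put $u(J)=e^\pi(J)-v_\pi(b)e(J)$. Then $u(\mc K)=0$. Under $k\notin J$, each active $\mc T$ satisfies
\[
u(J)(\mc T)=|u(J+k)|=\sum_{\mc T'}x_{\mc T'}\,u(J+k)(\mc T').
\]
Downward induction and privacy show that $u(J)(\mc T)=0$ for every $J$, every active $\mc T$, and every $q_{\mc T}$ that occurs.

Thus, under $k\notin J$, the nonnegative integer vector $e^\pi(J)\in\mc U$ has level $v_\pi(b)r(J)$. These levels all lie in $\delta\Z$, so $r(J)\in\delta\Z$. If $r(J)>0$, any prime $\pi\mid b$ gives $\delta_+\le v_\pi(b)r(J)\le r(J)\log b$. Finally, if $|\mc Y|$ is a prime power, then $b$ is prime. For an exact server $n$, the integer $c_n(J)$ divides $b^{r(J)}$, so it is a power of $b$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Under $k\notin J$, monotonicity, \eqref{eq:level}, and \eqref{eq:key} give $Sr(J)\le\lambda+r(J)$. Hence
\begin{equation}\label{eq:cap}
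r(J)\le\lambda/(S-1).
\end{equation}
Under the index $0$, \eqref{eq:key} gives $|e(\{0\})|=\lambda$. By privacy, $|e(\{0\})|$ has mean $\lambda$ under every index. Therefore $r(\{0\})>0$ for some tuple possible under the index $1$. Now \textbf{P3} and \eqref{eq:cap} give $\mu\ge(S-1)\delta_+$.

\textit{The exponential bound.} For $i\in[0:K-2]$, let $J_i=[1:i]$, with $J_0=\emptyset$, and define
\[
d^{(i)}=e(J_i\cup\{0\})-e(J_i)\ge0.
\]
Under the index $i+1$, \textbf{P2} gives $d^{(i)}\in\mc U$. If also $i\le K-3$, subtracting two instances of \eqref{eq:key} gives, under that index,
\begin{equation}\label{eq:contract}
|d^{(i+1)}|=\rho(d^{(i)})=|d^{(i)}|/S.
\end{equation}
Every term of $|d^{(i)}|$ and of $\Phi(d^{(i)})$ involves one server or two colluding servers. Their expectations therefore do not depend on the desired index. In particular, $\E|d^{(i)}|=\lambda S^{-i}$.

Let $\Gamma_i=\E_{i+1}|d^{(i)}|^2$. For $i\le K-3$, Proposition~\ref{prop:ms} and \eqref{eq:contract} give
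\begin{align*}
\Gamma_{i+1}&\le\nu\,\E_{i+2}\Phi(d^{(i+1)})=\nu\,\E_{i+1}\Phi(d^{(i+1)})\\
&\le\nu\,\E_{i+1}|d^{(i+1)}|^2=\frac{\nu}{S^2}\,\Gamma_i.
\end{align*}
By \eqref{eq:cap}, $|d^{(0)}|\le S\lambda/(S-1)$ under the index $1$. Thus $\Gamma_0\le S\lambda^2/(S-1)$.

By \textbf{P3}, under the index $K-1$ the number $|d^{(K-2)}|$ is a nonnegative multiple of $S\delta$. Hence
\[
S\delta\cdot\lambda S^{-(K-2)}\le\Gamma_{K-2}\le\Bigl(\frac\nu{S^2}\Bigr)^{K-2}\frac{S\lambda^2}{S-1}.
\]
This rearranges to $\lambda\ge(S-1)\delta(S/\nu)^{K-2}$, which completes the proof of \eqref{eq:main}. If $|\mc Y|$ is a prime power, $d^{(K-2)}$ is a nonnegative integer vector in $\mc U$. Its level is then $0$ or at least $\delta_+$, and the same calculation proves \eqref{eq:main2}.

\textit{Comparison with the hitting number.} Suppose all sets are active, and fix $\mc T_0\in\mc P$. For a nonzero $z\ge0$ in $\mc U$, we claim that $\mc H=\supp z\setminus\mc T_0$ meets every member of $\mc F(\mc P)$.

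If $\mc T\in\mc P$ avoids $\mc H$, then $z(\mc T\cap\mc T_0)=z(\mc T)=z(\mc T_0)$. So $\mc T$ contains the nonempty set $\supp z\cap\mc T_0$. All members of $\mc P$ avoiding $\mc H$ thus share a server, which proves the claim.

For an integer $z$ of level $\delta_+$, we get $|\mc H|\le|z|-z(\mc T_0)=(S-1)\delta_+$. Next take $z=e(\mc K\setminus\{1\})$, for a tuple possible under the index $1$ with $r(\{0\})>0$. Every server in $\mc H$ has $\ell_n\ge1$. By \eqref{eq:key},
\[
\lambda=|e(\mc K)|-z(\mc T_0)\ge\sum_{n\notin\mc T_0}e_n(\mc K)\ge|\mc H|\log_b|\mc Y|.
\]
Multiplying by $\log b$ finishes the proof. \hfill$\square$

\section{Achievable Schemes}\label{app:ach}
The constructions use the random changes of basis of~\cite{SJ18} and the allocation of downloads by a packing from~\cite{YLK21}. Part (a) below has the request counts of~\cite{ZX19}, arranged so that only cyclic information sets are needed. Part (b) combines this type of construction with the random shift of~\cite{TSC19}.

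Following~\cite{HT08}, call a sequence of at least $D$ vectors in $\F^D$ \emph{good} if any $D$ cyclically consecutive vectors form a basis.

\begin{lemma}\label{lem:ach}
Let $\F$ be a finite field, and let $D$ and $DS$ be positive integers. Assign each of $DS$ virtual servers $v$ to a real server, and give it a vector $g_v\in\F^D$. Suppose the vectors held by each colluding set are linearly independent.

(a) If the vectors form a good sequence, capacity is achieved over $\F$ with $L=DSp^{K-2}$.

(b) Suppose instead that the virtual servers form $M\ge2$ groups of equal size, that the vectors of each group form a good sequence, and that each colluding set holds virtual servers of at most one group. Write $S/M=a/a'$ in lowest terms. Then capacity is achieved over $\F$ with $L=(S-1)Da^K$.
\end{lemma}

\begin{proof}
Choose independent uniform $U_j\in\mathrm{GL}_L(\F)$. A \emph{fresh symbol} of $W_j$ is an unused coordinate of $U_jW_j$. A \emph{plan} for retrieving $W_k$ is a list of operations of two kinds, chosen independently of the $U_j$.
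\begin{itemize}
\item A \emph{single} requests a fresh symbol of $W_k$ from one virtual server.
\item A \emph{row} $(B,I)$ has $B\subseteq\mc K\setminus\{k\}$ and a set $I$ of virtual servers whose vectors form a basis. For each $j\in B$, take a vector $\sigma_j$ of $D$ fresh symbols of $W_j$. From each $v$ request $g_v\cdot\sum_{j\in B}\sigma_j$, with a fresh symbol of $W_k$ added if $v\notin I$. Empty sums are not requested.
\end{itemize}
The \emph{type} of a request is the set of messages in it. Each virtual server receives its requests sorted by type, as linear forms in the original message symbols.

In a row, the answers from $I$ determine $\sum_{j\in B}\sigma_j$. Hence the client decodes if the plan uses exactly $L$ symbols of $W_k$ and at most $L$ of each other message.

Given the plan, the forms in $W_j$ seen by a colluding set are linearly independent. They therefore make up a uniform linearly independent tuple, independently for each $j$. So the scheme is private if, for each colluding set, the joint law of the numbers of requests of each type at its virtual servers does not depend on $k$.

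(a) Label the virtual servers by $\Z_{DS}$ in the good order. Note that $t\mid D$. Take successive adjacent intervals of integers $\Lambda_1,\dots,\Lambda_K$ with
\[
|\Lambda_m|=(D/t)(p-t)^{m-1}t^{K-m}.
\]
Let $\theta_m(v)$ count the elements of $\Lambda_m$ congruent to $v$ modulo $DS$. For $m<K$, put $u_m=(p-t)^{m-1}t^{K-1-m}$. Then $|\Lambda_m|=Du_m$ and $|\Lambda_m|+|\Lambda_{m+1}|=DSu_m$. Hence $\theta_m(v)+\theta_{m+1}(v)=u_m$ for all $v$.

Give $v$ exactly $\theta_1(v)$ singles. For each $B\subseteq\mc K\setminus\{k\}$ of size $m\ge1$, cut $\Lambda_m$ into $u_m$ intervals of length $D$. Use each interval, reduced modulo $DS$, as the set $I$ of a row $(B,I)$. Then $v$ receives $\theta_m(v)$ requests of every type of size $m$, whatever $k$ is.

The number of desired symbols is
\[
\sum_m\binom{K-1}{m-1}|\Lambda_m|=\frac Dt\,p^{K-1}=L.
\]
Each other message uses $D\sum_m\binom{K-2}{m-1}u_m=Dp^{K-2}\le L$ symbols. The download is
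\[
\sum_m\binom Km|\Lambda_m|=\frac Dt\cdot\frac{p^K-t^K}{p-t}=\frac LC.
\]

(b) Write $D=a'\gamma$, so that each group has $a\gamma$ members. Label the groups by $\Z_M$ and the members of each group, in the good order, by $v\in[0:a\gamma-1]$. Put $\beta(v)=\lfloor v/\gamma\rfloor\in\Z_a$. For $\tau\in\Z_M^K$ and $\xi\in\Z_a^K$, call $j$ \emph{missing} from $(\tau,\xi)$ if $\tau_j=0$ and $\xi_j\in[0:a'-1]$.

Draw $\tau$ uniformly, and use one row for each $\xi$. Its set $B$ consists of the indices $j\ne k$ that are not missing. Its set $I$ consists of the members $v$ of group $-\tau_k$ with $\xi_k+\beta(v)\in[0:a'-1]$ in $\Z_a$. These are $D$ cyclically consecutive members.

Let $\mathbf 1_k$ be the $k$th unit vector. The request to member $v$ of group $m$ has as its type the indices not missing from
\[
(\tau+m\mathbf 1_k,\ \xi+\beta(v)\mathbf 1_k).
\]
As $\xi$ ranges over $\Z_a^K$, so does its shift. The counts in group $m$ are thus a fixed function of the uniform vector $\tau+m\mathbf 1_k$, which proves privacy.

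The plan uses $(DS-D)a^K=L$ desired symbols. It uses at most $Da^K\le L$ symbols of each other message, since $S\ge M\ge2$. For uniform $(\tau,\xi)$, the indices are missing independently with probability $1/S$. The expected download is therefore $DSa^K(1-S^{-K})=L/C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}
Take an optimal cover of $\mc P$. Delete the inactive sets, and merge servers that lie in the same remaining sets. The resulting pattern $\mc P'$ is separated and has the same value $S$. A scheme for $\mc P$ gives one for $\mc P'$ by concatenating the queries and answers of merged servers. Since $\nu(\mc P')\le\lfloor S\rfloor$, Theorem~\ref{thm:main} proves (b) and the inequality in (a).

If $\nu=S$, the binary scheme of~\cite{TSC19} on $\nu$ non-colluding servers has rate $C$ and message size $S-1$.

Conversely, suppose a scheme for $\mc P$ has rate $C$ and $\mu=S-1$. Apply the preceding results to the induced scheme for $\mc P'$. Theorem~\ref{thm:main} forces $b=2$ and $\lambda=S-1$. Let $J=\mc K\setminus\{1\}$, and take a tuple possible under the index $1$ with $r(J)>0$. By \eqref{eq:cap} and \textbf{P3}, $r(J)=1$ and $e(J)$ is a $0/1$ vector with $S$ ones. By \eqref{eq:key}, $e(\mc K)=e(J)$.

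Thus exactly $S$ merged servers return one bit each, and each such bit comes from a single original server. Given $W_1=\omega_1$, each bit takes two values, and by \textbf{P2} all the bits together take only two values. If two of these original servers colluded in $\mc P$, their pair of queries would also occur under the index $0\in J$. By \textbf{P1}, their bits would then take four joint values, a contradiction. Hence $\nu=S$.

For (c), assign $Dy_n$ virtual servers to server $n$. Each colluding set holds at most $D$ of them. Over any field of size at least $DS$, Vandermonde vectors make every $D$ of the $g_v$ independent. Apply Lemma~\ref{lem:ach}(a) with $|\F|=2^{\lceil\log DS\rceil}$. The final assertions follow from (a)--(c) and \eqref{eq:main}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:div} and Corollary~\ref{cor:unique}}\label{app:div}
Let $J\ne\mc K$, and let $\psi$ be one of the forms generating $\mc L$. The expectation of $\psi(e(J))^2$ involves only single servers and colluding pairs, so it does not depend on the desired index. It is zero under an index outside $J$. Hence every form in $\mc L$ vanishes at $e(J)$ under every index.

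We may therefore define $f_i(J)=e(J)(\mc T)$, for any $\mc T$ in class $i$. By privacy, the law of $f_i(J)$ does not depend on the desired index. Under an index outside $J$, all the $f_i(J)$ equal $r(J)$. So under every index they share one law, supported on a finite subset of $\delta\Z$. Under $k\notin J$ with $J+k\ne\mc K$, \eqref{eq:key} becomes
\begin{equation}\label{eq:mix}
\sum_iw_if_i(J+k)=\lambda+f_1(J).
\end{equation}

\textit{Part (a).} We first show that identically distributed, finitely supported integer variables $X_i$ with $\sum_iw_iX_i$ constant must themselves be constant.

Suppose $w_1>\sum_{i>1}w_i$. The common standard deviation $\varsigma$ satisfies $w_1\varsigma\le\sum_{i>1}w_i\varsigma$, so $\varsigma=0$. Suppose instead that $v_\pi(w_1)<v_\pi(w_i)$ for all $i>1$, and that the law is not constant. Choose two outcomes whose values of $X_1$ differ by a number of least valuation among all nonzero differences of support points. In the resulting relation $\sum_iw_i\Delta X_i=0$, the first term has smaller valuation than every other term. This is impossible.

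By induction using \eqref{eq:mix}, $f_i(J)$ is a constant $r_m$ depending only on $m=|J|\le K-1$. We have $r_0=0$ and $Sr_m=\lambda+r_{m-1}$. Hence
\[
\lambda S^{-m}=r_m-r_{m-1}\in\delta\Z,\qquad m\in[1:K-1].
\]
The case $m=K-1$ gives $\lambda=up^{K-1}$ with $u\in\Z$. The cases $m=1$ and $m=K-1$ show that $\delta$ divides both $ut\,p^{K-2}$ and $ut\,t^{K-2}$. As in the last step of the converse in~\cite{ZX19}, coprimality gives $\delta\mid ut$. Since $\lambda=ut\,Sp^{K-2}$, part (a) follows.

\textit{Part (b).} For $m\in[0:K-2]$, let $g_i^{(m)}=d^{(m)}(\mc T)$ with $\mc T$ in class $i$. This variable lies in $\delta\Z$, and its law does not depend on the desired index. For $m\le K-3$, under the index $m+1$, \eqref{eq:contract} reads
\[
g_i^{(m)}=\sum_{i'}w_{i'}g_{i'}^{(m+1)}.
\]
The denominators of the weights are coprime to $a$. Downward induction therefore gives $g_i^{(m)}\in\delta a^{K-2-m}\Z$. Under the index $1$, $g_i^{(0)}=r(\{0\})$ is positive for some tuple. Now \eqref{eq:cap} proves (b).

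\textit{The corollary.} By strict complementarity in linear programming, there is an optimal cover whose active sets are those with $y(\mc T)=1$ and whose exact servers form $\supp y$. If $z\in\mc U$ has level $0$, then $y+\varepsilon z$ is an optimal packing for small $\varepsilon$, so $z=0$. Thus $\mc U=\mathbb Ry$ and $\delta=D$. The cover is separating, since two unseparated exact servers would give a nonzero vector of level $0$.

The space $\mc L$ contains $z_n$ for $n\notin\supp y$, and $y_{n'}z_n-y_nz_{n'}$ for colluding $n,n'$. Each active set meets exactly one component of $\supp y$, and these forms link all the active sets meeting a given component. The weight of that class is $\sum x_{\mc T}=\sum x_{\mc T}y(\mc T)$, which is the mass of the component. Part (a) gives $\mu\ge\lambda\ge DSp^{K-2}$. Over the stated alphabets $\lambda=L$, and the Vandermonde scheme of Appendix~\ref{app:dich} attains this value. \hfill$\square$

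\section{Proof of Theorem~\ref{thm:cyc}}\label{app:cyc}
The cover and the packing with value $1/T_m$ on cycle $m$ have equal weight, which confirms the formula for $S$.

A cycle with $t_m=1$ can be replaced by $N_m/T_m$ isolated servers without changing $S$ or $\mu^*$. In one direction, merge each of $N_m/T_m$ disjoint windows into a server. In the other, use only the servers $0,T_m,2T_m,\dots$ of the cycle. After this replacement, the cover above is separating.

\textit{Lower bounds.} In a cycle with $t_m>1$, put $\gamma=\gcd(N_m,T_m)<T_m$. All window sums of $z$ are equal exactly when $z$ has period $\gamma$. Servers $n$ and $n+\gamma$ collude, so $z_n-z_{n+\gamma}\in\mc L$. The windows of the cycle are therefore mutually linked, with total weight $N_m/T_m$. Each isolated server forms a class of weight $1$. A window sum is $t_m$ times the sum over a period, so $\delta=D$.

Theorem~\ref{thm:div} now gives the lower bounds in (b) and (c). Also $\nu=\sum_m\lfloor N_m/T_m\rfloor$, which equals $S$ exactly when $D=1$. So (a) follows from Theorem~\ref{thm:dich}.

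\textit{Binary schemes.} In cycle $m$, use only the $p_m$ servers whose positions are multiples of $\gcd(N_m,T_m)$. Every window contains exactly $t_m$ of them, in cyclically consecutive order. Hollmann and Tolhuizen~\cite{HT08} proved that for all $1\le t'\le p'$ there is a binary $t'\times p'$ matrix whose columns form a good sequence. Let $G_m$ be such a matrix of size $t_m\times p_m$.

Give each selected server its block of $D/t_m$ columns of $G_m\otimes I_{D/t_m}$. These columns form a good sequence. Indeed, any $D$ cyclically consecutive columns contain, for each coordinate of the second factor, $t_m$ cyclically consecutive columns of $G_m$. In particular, each window holds independent vectors. Lemma~\ref{lem:ach}(b) now gives the upper bound in (c).

For (b), change basis separately in each cycle so that its sequence begins with the standard basis of $\F_2^D$, and concatenate the sequences. Each sequence is then followed by a copy of its own first $D$ vectors, so the concatenation is good. Lemma~\ref{lem:ach}(a) gives $\mu^*\le DSp^{K-2}$. For one cycle with $T\nmid N$, we have $D=t$ and $p=N/\gcd(N,T)$, so this value is $p^{K-1}$. \hfill$\square$

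\end{document}
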